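# Generic stable sparse linear systems can be identified at a noise level independent of their order

Claude

*Autonomous unpublished manuscript*

**Abstract** Guarantees for errors-in-variables sparse linear system identification usually assume that the regressors are incoherent, which the dynamics may prevent. We replace this assumption by genericity of two numbers. Fix all the coefficients of a single-input single-output system except the two highest-lag ones, and let these avoid a planar set of area ρ. If the system is stable, its coefficients are Hölder-stable functions of the equation error among models of no larger total order. The constants depend on ρ and on norm bounds, but not on the order. In the L¹ norm over frequency, every exponent below 1/4 is valid and none above 1/4 is. Given a white sub-Gaussian input and an ℓ₁ bound L, linear programming then recovers k non-zero parameters out of n from poly(k, L, 1/ρ) log n steady-state regression equations. For adversarial noise below an inverse-polynomial level independent of n, the error is at most proportional to the noise.

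*Keywords:* Errors-in-variables identification, linear systems, variable selection, compressed sensing, smoothed analysis.

## 1. INTRODUCTION

A system with long delays may involve very few of its candidate lags. Finding these lags is the problem of variable selection. In the errors-in-variables (EIV) setting, it must be solved from perturbed records of both input and output. One would like a tractable method that uses few equations, and whose noise tolerance does not deteriorate as the delays grow.

Compressed sensing was applied to input-output models by Tóth et al. (2011) and Sanandaji et al. (2011). For bounded EIV noise, Fosson et al. (2020) analyze an ℓ₁ approach. Fosson et al. (2021), the starting point of this paper, analyze a concave functional and implement it by ℓ₁ reweighting. Both analyses require the signs of the parameters and coherence conditions on the regression matrix. They do not establish which dynamical systems satisfy these conditions.

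The obstacle is structural. Multiplying a difference equation by a polynomial gives another valid equation, so overestimated orders make the regressors linearly dependent. Even at the true orders, near pole-zero cancellations make them almost dependent.

Results for sparse time series, such as Basu and Michailidis (2015), assume a spectral density bounded away from zero. Here the joint spectrum of input and output has rank one. Wilms et al. (2023) allow a singular covariance, but their target is a representative chosen by the penalty. Perturbation bounds for the coefficients of rational functions involve the degree and the condition number of a Sylvester matrix, which can be exponentially large, see Beckermann and Matos (2015) and Beckermann et al. (2018). Unbiased estimation of real poles needs a number of samples superpolynomial in the order, see Sun et al. (2023).

We show that, for stable systems of bounded norm, this dependence on the order disappears once the two highest-lag coefficients avoid a small set. This is a smoothed analysis in the sense of Spielman and Teng (2004), with only two perturbed numbers. The contributions are:

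- an identifiability inequality with order-independent constants, valid for every pattern of lags (Theorem 1);
- a matching construction showing that its critical exponent is 1/4 (Theorem 2);
- a polynomial-time method for EIV variable selection under white sub-Gaussian input, which needs an ℓ₁ bound but no incoherence, sign information or stability margin (Theorem 3).

To our knowledge, no order-independent result of this kind was available. The polynomials in Theorem 3 have large degrees, which we have not optimized.

Several ingredients are classical. Shifting an analytic function by a generic constant is Frostman's idea. Our Green-formula estimates follow Wolff's proof of the corona theorem and Uchiyama's lemma, see Garnett (1981) and Nikolskii (1986). The curvature comparison is inspired by the Ahlfors–Shimizu first main theorem. The lower bound uses Hardy martingales, see Garling (1988).

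Section 2 states the problem. Section 3 proves the identifiability inequality and its optimality. Section 4 presents and analyzes the algorithm.

## 2. PROBLEM STATEMENT

Consider the system

$$y_t=\sum_{p=1}^{n_a}a_py_{t-p}+\sum_{q=1}^{n_b}b_qu_{t-q},\tag{1}$$

with parameter vector $\theta=(a,b)\in\mathbb R^n$, $n=n_a+n_b$. The largest lags with non-zero coefficients are the unknown true orders $N_a,N_b\ge1$. The measurements satisfy

$$|\bar u_t-u_t|\le\Delta,\qquad|\bar y_t-y_t|\le\Delta,$$

and the errors are otherwise arbitrary.

Writing (1) at $m$ consecutive times gives $y=A\theta$, where the columns of $A\in\mathbb R^{m,n}$ are delayed windows of output and input. The measured versions are $\bar y$ and $\bar A$. As in Fosson et al. (2021), $m$ counts equations, and the record also contains the initial samples needed to fill $\bar A$.

Let $\theta_{\min}$ be a lower bound on the non-zero $|\theta_i|$. An estimate is *variable selection consistent* (VSC) if its ℓ∞ error is below $\theta_{\min}/2$. Thresholding then returns the support and the signs.

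For non-negative parameters, the problem $\mathcal P_1$ of Fosson et al. (2020, 2021) is

$$\min_{\tilde\theta\in\mathbb R^n_+}\ \sum_i\tilde\theta_i\quad\text{s.t.}\quad\|\bar y-\bar A\tilde\theta\|_\infty\le\Delta\Big(1+\sum_i\tilde\theta_i\Big).$$

Reweighting starts from a solution of $\mathcal P_1$ and repeats the minimization with weights $\lambda_i=1/(\tilde\theta_i+\epsilon)$. Both methods can fail on exact data.

**Proposition 1.** Let $\Delta=0$, $\theta\in\mathbb R^n_+$, $\|\theta\|_1<1$, $n_a\ge2N_a$ and $n_b\ge N_a+N_b$. For every input, $m$ and $\epsilon$, all solutions of $\mathcal P_1$ and all reweighting iterates have $\tilde a_1=\dots=\tilde a_{N_a}=0$.

**Proof.** Suppose that $\tilde a_p>0$ for some $p\le N_a$, and that its weight $\lambda_p$ is maximal. Substitute (1), written at time $t-p$, for $y_{t-p}$. This preserves feasibility and lowers the cost by at least $\lambda_p\tilde a_p(1-\|\theta\|_1)$. So $\tilde a_p=0$ for equal weights. Its next weight is then the maximal value $1/\epsilon$, and we conclude by induction. ∎

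We therefore select the orders first. To analyze this step, associate with $\theta$ the polynomial pair

$$\Theta=(P,B),\qquad P(z)=1-\sum_pa_pz^p,\qquad B(z)=\sum_qb_qz^q.$$

A *model* $\tilde\Theta=(\tilde P,\tilde B)$ is any real pair of this form, and we set $\deg0=0$. The system is *stable* if $P$ has no zeros in the closed unit disc.

We write $|\cdot|$ for the Euclidean norm and $F\wedge H=F_1H_2-F_2H_1$. The norms $\|\cdot\|_{L^p}$ and the integral $\int_{\mathbb T}$ refer to normalized measure on the unit circle. The *equation error* of a model is $\Theta\wedge\tilde\Theta=P\tilde B-B\tilde P$. Note that

$$\|\tilde\theta-\theta\|_\infty\le\|\tilde\Theta-\Theta\|_{L^1}.$$

***Remark 1.*** Genericity does not make the Sylvester map $\tilde\Theta-\Theta\mapsto\Theta\wedge\tilde\Theta$ well conditioned. Let $P=1-az^N$ and $B=z+z^3+bz^{N+2}$, with any $0<b<a<1$. Put $V=\sum_{p=1}^N\cos(p\omega)z^p$, where $2\cos\omega=-b/a$. The perturbation $(V,-(b/a)z^2V)$ respects the true orders and has $L^2$ norm of order $\sqrt N$. Its equation error $-zV(1+(b/a)z+z^2)$ has at most four non-zero coefficients, all bounded.

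## 3. ANALYSIS

The central result needs no sparsity.

**Theorem 1.** Let $\alpha\in(0,1/4)$, $L\ge1$, $\rho\in(0,1]$ and $X=L/\rho$. Fix $N_a,N_b\ge1$ and arbitrary real values of $a_p$, $p<N_a$, and $b_q$, $q<N_b$. There is a set $\mathcal E\subset\mathbb R^2$ of area at most $\rho$ with the following property.

Suppose that $(a_{N_a},b_{N_b})\notin\mathcal E$, the system is stable, and $\|\Theta\|_{L^\infty}\le L$. Then

$$|a_{N_a}|,\ |b_{N_b}|\ge\frac1{24X},\qquad\|1/P\|_{L^2}\le24X.\tag{2}$$

Moreover, every model with $\deg\tilde P+\deg\tilde B\le N_a+N_b$ satisfies

$$\|\tilde\Theta-\Theta\|_{L^1}\le C_\alpha X^6M^3\,\|\Theta\wedge\tilde\Theta\|_{L^2}^{\alpha},\qquad M:=\|\tilde\Theta/P\|_{L^2},\tag{3}$$

where $C_\alpha$ depends only on $\alpha$.

By (2), $M\le24X\|\tilde\Theta\|_{L^\infty}$. If the two coefficients are drawn from a density bounded by $D$, they fall in $\mathcal E$ with probability at most $D\rho$.

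For the proof, fix $s\in(0,1/2)$ such that $\beta:=(1-s)/(4+s)>\alpha$. In Sections 3.1–3.3, constants $C$ depend only on $\alpha$ and $s$. We work with the reversed pair

$$F(z)=\big(z^{N_a}P(1/z),\ z^{N_b}B(1/z)\big).$$

The two generic coefficients enter only through the constant term $c=F(0)=(-a_{N_a},b_{N_b})$. We repeatedly use Green's formula on the unit disc:

$$\int_{\mathbb T}v-v(0)=\int\partial\bar\partial v\,d\mu,\qquad d\mu=\frac2\pi\log\frac1{|z|}\,dx\,dy.\tag{4}$$

### 3.1 Consequences of genericity

**Lemma 1.** Fix all the coefficients of $P$ except $a=a_{N_a}$. Let $a_-$ and $a_+$ be the infimum and the supremum of the values of $a$ for which the system is stable. For each such value,

$$\|1/P\|_{L^2}^2\le\frac1{(a-a_-)(a_+-a)}.$$

**Proof.** Write $N=N_a$ and $P=\sum_ip_iz^i$. Let $U$ and $V$ be the lower triangular Toeplitz matrices with first columns $(p_0,\dots,p_{N-1})$ and $(0,p_{N-1},\dots,p_1)$. Set

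$$S(a)=UU^T-(V-aI)(V-aI)^T.$$

By the Schur–Cohn criterion, stability is equivalent to positive definiteness of $S(a)$, see Krein and Naimark (1981). In that case, the Gohberg–Semencul formula states that $S(a)^{-1}$ is the $N\times N$ Toeplitz matrix with symbol $|P|^{-2}$, see (Stoica and Moses, 2005, Chapter 3). Its diagonal entries equal $\|1/P\|_{L^2}^2$.

The matrix $S(a)-(a-a_-)(a_+-a)I$ is affine in $a$. By continuity it is positive semidefinite at $a_\pm$, hence also between them. Inverting gives the claim. ∎

We measure near cancellations by the integral

$$W=\int|F'|^2|F|^{s-3}\,d\mu.$$

**Lemma 2.** If $|\operatorname{Im}F_1|,|\operatorname{Im}F_2|\le L$ on the disc, then $\int_{\mathbb R^2}W\,dc\le CL^{1+s}$.

**Proof.** Neither $F'$ nor $\operatorname{Im}F$ depends on $c$. In polar coordinates,

$$\int_{\mathbb R^2}|F(z)|^{s-3}dc=\frac{2\pi}{1-s}|\operatorname{Im}F(z)|^{s-1}.$$

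It therefore suffices to bound $\int|F_i'|^2|v|^{s-1}d\mu$, with $v=\operatorname{Im}F_i$, for each non-constant component. Differentiation gives

$$\partial\bar\partial\,(v^2+\varepsilon)^{(1+s)/2}\ge\frac s4|F_i'|^2(v^2+\varepsilon)^{(s-1)/2}.$$

Apply (4) and let $\varepsilon\downarrow0$. The integral is at most $4L^{1+s}/s$. ∎

### 3.2 Approximate division

If $F$ has no zeros and $F\wedge H=0$, then $H$ is a holomorphic multiple of $F$. We need a robust version of this fact in which $F$ enters only through $W$ and $L$.

For a non-vanishing holomorphic vector $V$, define the curvature

$$\kappa_V=\partial\bar\partial\log|V|^2=\min_{\lambda\in\mathbb C}\frac{|V'-\lambda V|^2}{|V|^2}.$$

**Lemma 3.** Let $F,G$ be holomorphic with values in $\mathbb C^2$, and put $V=(F,G)$ and $E=F\wedge G$. Wherever $F\ne0$,

$$\kappa_F-\kappa_V\le\min\left\{\frac{|F'|^2}{|F|^2},\ \frac{|F'||E'|}{|F|^3}+\frac{3|E||F'|^2}{|F|^4}\right\}.$$

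**Proof.** The first bound follows from $\kappa_V\ge0$.

For the second, apply the same matrix of $SU(2)$ to $F$ and $G$, so that at the given point $F=(r,0)$ with $r>0$. Write $F'=(x,y)$ and $G=(g,h)$. Then

$$\kappa_F=|y|^2/r^2,\qquad E=rh,\qquad E'=xh-yg+rG_2'.$$

Put $D=E'-2xh$, $w=x-\lambda r$ and $r_1^2=r^2+|h|^2$. Dropping the third coordinate and using Cauchy–Schwarz,

$$|V'-\lambda V|^2\ge|y|^2+|w|^2+\frac{|yg+D+wh|^2}{r^2}\ge|y|^2+\frac{|yg+D|^2}{r_1^2}.$$

Since $|V|^2=r_1^2+|g|^2\ge2r_1|g|$, we obtain

$$\kappa_V\ge\frac{|y|^2}{r_1^2}-\frac{|y||D|}{r_1^3}\ge\kappa_F-\frac{|y|^2|h|+|y||D|}{r^3}.$$

Finally, substitute $|h|=|E|/r$ and $|x|,|y|\le|F'|$. ∎

Let $\mathcal H^p$ denote the Hardy spaces of the disc.

**Proposition 2.** Let $F,H$ be polynomial pairs, with $0<|F|\le L$ on the closed disc. On $\mathbb T$, set $R=(H_1\bar F_1+H_2\bar F_2)/|F|^2$. If $\|H/|F|\|_{L^2}\le M$, then

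$$\operatorname{dist}_{L^1}(R,\mathcal H^1)\le CW^{1/2}(M+L^{s/2})\,\|F\wedge H\|_{L^2}^\beta.$$

**Proof.** We first show that every polynomial $E$ satisfies

$$\int|E'|^2d\mu\le\|E\|_{L^2}^2,\qquad\int|E|^2|F'|^2|F|^{s-2}d\mu\le CL^s\|E\|_{L^2}^2.\tag{5}$$

The first inequality is (4) applied to $|E|^2$. For the second, let $\psi=(|F|/L)^s\in(0,1]$. Then $\partial\bar\partial\psi\ge\frac{s^2}4L^{-s}|F|^{s-2}|F'|^2$, and

$$\partial\bar\partial\big(\exp(\psi)|E|^2\big)=\exp(\psi)\big(|E|^2\partial\bar\partial\psi+|E'+E\,\partial\psi|^2\big).$$

So (4) gives the claim.

By duality, the distance in the statement is the supremum of $\operatorname{Re}\int_{\mathbb T}\varphi R$ over $\varphi\in\mathcal H^\infty$ with $\varphi(0)=0$ and $|\varphi|\le1$. Passing to Fejér means, we may take $\varphi$ to be a polynomial. For $t>0$, set

$$V=(F,\ F-t\varphi H),\qquad v=\log\frac{|V|^2}{2|F|^2}.$$

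Then $v(0)=0$. On $\mathbb T$, the inequality $\log(1+x)\le x$ gives $v\le-t\operatorname{Re}(\varphi R)+t^2|H|^2/(2|F|^2)$. By (4),

$$t\operatorname{Re}\int_{\mathbb T}\varphi R\le\frac{t^2M^2}2+\int(\kappa_F-\kappa_V)\,d\mu.\tag{6}$$

Let $e=\|F\wedge H\|_{L^2}$. We apply Lemma 3 with $E=-t\varphi\,F\wedge H$, whose $L^2$ norm is at most $te$. Fix $\eta>0$. By the first bound of the lemma, the region $|F|\le\eta$ contributes at most $W\eta^{1-s}$ to (6). On the region $|F|>\eta$, write the second bound as

$$\big(|F'||F|^{-3-s/2}\big)\cdot\big(|E'||F|^{s/2}+3|E||F'||F|^{s/2-1}\big).$$

On this region, the first factor has $L^2(\mu)$ norm at most $W^{1/2}\eta^{-3/2-s}$. By (5), the second has norm at most $CL^{s/2}te$.

Divide (6) by $t$ and optimize over $t$:

$$\operatorname{Re}\int_{\mathbb T}\varphi R\le CW^{1/2}\big(M\eta^{(1-s)/2}+L^{s/2}e\,\eta^{-3/2-s}\big).$$

Choose $\eta=e^{2/(4+s)}$, or let $\eta\downarrow0$ if $e=0$. ∎

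### 3.3 Proof of Theorem 1

*The exceptional set.* We may assume that some choice of the two coefficients is stable with $\|\Theta\|_{L^\infty}\le L$, so that Lemmas 1 and 2 apply. All such choices lie in $[-1,1]\times[-L,L]$. Put $\sigma=1/(24X)$. Let $\mathcal E$ consist of the points of this rectangle at which one of the following holds:

1. $a_{N_a}$ is within $\sigma$ of $0$, or $b_{N_b}$ is within $\sigma$ of $0$, or $a_{N_a}\in[a_-,a_-+\sigma]\cup[a_+-\sigma,a_+]$;
2. $W>2CL^{1+s}/\rho$, with $C$ from Lemma 2;
3. $F_1$ and $F_2$ have a common zero.

The first set has area at most $12\sigma L=\rho/2$. The second has area at most $\rho/2$ by Markov's inequality. The third is null, because each value of $a_{N_a}$ excludes finitely many values of $b_{N_b}$. Outside $\mathcal E$, item 1 and Lemma 1 give (2).

*Division.* Let $e=\|\Theta\wedge\tilde\Theta\|_{L^2}$. Since $\tilde P/P$ is holomorphic on the disc and equals $1$ at the origin, $M\ge1$. Also

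$$\|\tilde\Theta-\Theta\|_{L^1}\le2LM,\tag{7}$$

so we may assume $e\le1$. Set $j=\deg\tilde P-N_a$ and $d=|j|$. Since $\deg\tilde B\le N_b-j$,

$$H(z)=\big(z^{N_a+d}\tilde P(1/z),\ z^{N_b+d}\tilde B(1/z)\big)$$

is a polynomial pair. With $E=F\wedge H$, we have $\|E\|_{L^2}=e$ and $\|H/F_1\|_{L^2}=M$.

Let $R$ be as in Proposition 2, and let $R_1=H_1/F_1$. On $\mathbb T$ we have $|R_1-R|\le|E|/(|F_1||F|)$. Using $|E|\le|F||H|$ and Hölder's inequality,

$$\|R_1-R\|_{L^1}\le\int_{\mathbb T}\frac1{|F_1|}\Big(|E|\frac{|H|}{|F_1|}\Big)^{1/2}\le24X(eM)^{1/2}.$$

Together with Proposition 2, this gives $\operatorname{dist}_{L^1}(R_1,\mathcal H^1)\le CXMe^\beta$.

Let $\Pi_-$ be the projection onto negative frequencies. Kolmogorov's theorem states that the set $\{|\Pi_-f|>\lambda\}$ has measure at most $C\|f\|_{L^1}/\lambda$, see (Garnett, 1981, Chapter III). The projection annihilates $\mathcal H^1$, and $\|\Pi_-R_1\|_{L^2}\le M$. Hence

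$$\|\Pi_-R_1\|_{L^1}\le\int_0^\infty\min\Big\{1,\frac{CXMe^\beta}\lambda,\frac{M^2}{\lambda^2}\Big\}d\lambda\le CXMe^\alpha,$$

where $\alpha<\beta$ absorbs a logarithm.

By stability, $R_1(z)=z^d(\tilde P/P)(1/z)$ has no frequencies above $d$, and its coefficient of $z^d$ is $1$. So $R_0=R_1-\Pi_-R_1$ is a monic polynomial of degree $d$. From $H=R_1F+(0,E/F_1)$ we get

$$\|H-R_0F\|_{L^1}\le\xi:=CX^2Me^\alpha.\tag{8}$$

If $d=0$, then $R_0=1$ and (8) implies (3).

*Unequal orders.* If $d>0$, one component $H_i$ is divisible by $z^{2d}$: the second if $j>0$, the first if $j<0$.

The Mahler measure $\exp\int_{\mathbb T}\log|f|$ is multiplicative and at most $\|f\|_{L^1}$. It is at least the modulus of both the leading and the constant coefficient of $f$. Apply this to $R_0(rz)F_i(rz)$, with $0<r\le1$. Since $L^1$ means increase with the radius, (2) and (8) give

$$\sigma r^d\le\|(R_0F_i)(r\,\cdot)\|_{L^1}\le LMr^{2d}+\xi.$$

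Choosing $r^d=\sigma/(2LM)$ yields $\xi\ge\sigma^2/(4LM)$. By (7),

$$\|\tilde\Theta-\Theta\|_{L^1}\le8L^2M^2\sigma^{-2}\xi\le CX^6M^3e^\alpha.\qquad∎$$

### 3.4 Optimality of the exponent

**Theorem 2.** There is an absolute constant $C_0$ such that, for every sufficiently small $\eta>0$, the following holds. One can choose $N=N_a=N_b$, the lower-lag coefficients, and a set of pairs $(a_N,b_N)$ of area at least $1/C_0$, so that for each pair in the set:

- $|P|\ge1/2$ on the closed disc and $\|\Theta\|_{L^\infty}\le2$;
- some model with both degrees at most $N$ satisfies

$$\|\tilde\theta-\theta\|_2\le1,\qquad\|\Theta\wedge\tilde\Theta\|_{L^2}\le C_0\eta^2,\qquad\|\tilde\Theta-\Theta\|_{L^1}\ge\sqrt\eta/C_0.$$

Here $M\le6$. Thus (3) fails for every $\alpha>1/4$, whatever function of $\alpha,L,\rho,M$ is used as the constant.

**Proof.** We build $F$ from a random walk that comes within distance $\eta$ of the origin with probability of order $\eta$. Each such visit supports a perturbation of size $1$ with equation error $O(\eta^2)$. Constants $C$ below are absolute.

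*Step 1: the walk.* Let $S_j$ be a sum of $j$ independent copies of $1/\cos\vartheta$, with $\vartheta$ uniform. The summands have density $1/(\pi|x|\sqrt{x^2-1})$ on $|x|>1$, so $S_j/j$ tends to a Cauchy law. This density lies in $L^r$ for $1\le r<2$. By Young's inequality, the density of $S_2$ lies in $L^r$ for every finite $r\ge1$, and that of $S_3$ is bounded.

The local limit theorem states that normalized sums with a stable limit have uniformly convergent densities, provided one of these densities is bounded (Ibragimov and Linnik, 1971, Theorem 4.3.1). Hence $S_j$ has density at most $C/j$ for $j\ge3$. Since $|S_1|\ge1$, for all $j\ge1$ and real $|x|\le1/2$ we get

$$\Pr(|S_j|\le1)\le C/j,\qquad\mathbb E|x+S_j|^{-3/4}\le Cj^{-3/4}.\tag{9}$$

For $x\in(-1,1)$, let $g_x$ map the disc conformally onto

$$\{|w|<1\}\setminus\{w\in\mathbb R:|w-x|\ge\eta\},$$

with $g_x(0)=x$ and $g_x'(0)>0$. By symmetry, $g_x$ has real Taylor coefficients.

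Take an even integer $J\in[\varepsilon_0/\eta,2\varepsilon_0/\eta]$, where $\varepsilon_0$ is a small absolute constant. Let $\zeta_1,z_1,\dots,\zeta_J,z_J,z_{J+1}$, in this order, be independent and uniform on $\mathbb T$. Define a walk in $\mathbb C^2$ with $Z_0=0$. At step $i\le J$, the *active* coordinate is the first if $i$ is odd, and the second otherwise.

- If $Z_{i-1}\in(-1,1)^2$, the walk is *alive*, and its active coordinate $x$ is replaced by $g_x(z_i)$.
- Otherwise the walk is *dead* and does not move.

By monotonicity of harmonic measure, the law of $g_x(z_i)$ on $(-1,1)$ is dominated by the harmonic measure of the plane slit along the same two rays. The latter is the law of $x+\eta S_1$. So, while alive, the walk is dominated in law by the free walk with steps $\eta S_1$.

A step from $|x|\le1/4$ kills the walk with probability $O(\eta)$. Indeed, Brownian motion started on the unit circle first meets the real line outside $(-1,1)$ with probability at least $1/2$. The killing probability is thus at most $2\Pr(\eta|S_1|\ge3/4)$. By coupling with the free walk and Lévy's maximal inequality, for small $\varepsilon_0$ the walk stays in $\mathcal Q=[-1/4,1/4]^2$ up to time $J$ with probability at least $1/2$.

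For $c\in\mathbb R^2$, set $Y_i=c+Z_i$ for $i\le J$, and

$$F=Y_{J+1}=Y_J+(4z_{J+1},0).$$

If $\|c\|_\infty\le1/2$, then $|F_1|\ge5/2$ and $|F|\le6$.

*Step 2: visits.* Let $\Gamma\ge16$ be a constant to be fixed later. Let $V_c$ count the odd $l\in[J/2,J]$ such that $Z_{l-1}\in\mathcal Q$ and $Y_{l-1}\in[0,\eta/\Gamma]^2$. It vanishes unless $\|c\|_\infty\le1/2$. With $v=J(\eta/\Gamma)^2$, Step 1 gives

$$\mathbb EV_c\le Cv,\qquad\int\mathbb EV_c\,dc\ge\frac v{10},$$

$$\int\mathbb EV_c^2\,dc\le v\Big(1+2\sum_{j\ge1}\Pr(|S_j|\le1)^2\Big)\le Cv.$$

Let $q=q(c)=\Pr(V_c>0)$. Cauchy–Schwarz gives $\int q\,dc\ge v/C$, while $q\le Cv$. Hence $q\ge v/C$ on a set of area at least $1/C$. Fix $c$ in this set.

*Step 3: the perturbation.* All the variables defined in this step are set to zero when $V_c=0$. Otherwise, let $l$ be the first index counted by $V_c$, and write $Y_{l-1}=(x_1,x_2)$. Define

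$$H^{(l)}=(\eta\zeta_l,0),\qquad H^{(i)}=H^{(i-1)}+r_i(Y_i-Y_{i-1}),\quad l<i\le J+1,$$

where $r_i$ is the ratio of $H^{(i-1)}$ to $Y_{i-1}$ in the coordinate that is inactive at step $i$. The denominators are almost surely non-zero. This rule keeps $Y_i\wedge H^{(i)}$ constant. Put

$$H=H^{(J+1)},\qquad E=F\wedge H=-\eta x_2\zeta_l,$$

$$R=H_1/F_1,\qquad R^\flat=\eta\zeta_l/Y_{l,1},\qquad\varphi=\bar\zeta_lz_l.$$

With $x=Z_{l-1,1}$, we have $Y_{l,1}=x_1+g_x(z_l)-x$ and $|g_x(z_l)-x|\ge\eta$. So $|R^\flat|\le2$. By Koebe's theorem,

$$\int_{\mathbb T}\frac{\eta z}{g_x(z)-x}=\frac\eta{g_x'(0)}\ge\frac14.$$

Adding $x_1$ to the denominator changes the integral by at most $2/\Gamma$. Therefore

$$\operatorname{Re}\mathbb E[\varphi R^\flat]\ge q/8,\qquad\mathbb E|R^\flat|^2\le4q.\tag{10}$$

Next we bound $R-R^\flat$. Let $e_i=|E|/|Y_{i,1}Y_{i,2}|$, which is the distance between the two coordinate ratios of $H^{(i)}$ to $Y_i$. The first ratio changes only when the first coordinate moves, and then by at most $e_{i-1}+e_i$. We have $e_l\le2$ and $e_{J+1}\le e_J$. If the walk dies at a step $i>l$, then $e_i\le3e_{i-1}$.

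Death at step $l$ or $l+1$ has conditional probability $O(\eta)$, and in that case $|R-R^\flat|\le C$. Otherwise,

$$|R-R^\flat|\le C\sum_{l<i\le J,\ \text{alive}}e_i.$$

By time $i>l$, each coordinate has made at least $(i-l)/2$ steps since time $l-1$. As $|E|\le\eta^2/\Gamma$, (9) bounds the conditional $3/4$-moment of the $i$-th term by $C\Gamma^{-3/4}(i-l)^{-3/2}$. Summing,

$$\mathbb E|R-R^\flat|^{3/4}\le Cqb,\qquad b:=\Gamma^{-3/4}+\eta.$$

The same estimates show that every $r_i$ lies in $L^{3/4}$.

On the whole probability space, let $\omega=\min\{1,30/|H|\}$. Since $|H|\le6|R|+1$, the event $\omega<1$ forces $|R-R^\flat|>2$ and $|H|\le C|R-R^\flat|$. Also $\omega|R-R^\flat|\le14$. Hence

$$\mathbb E\Big[\log\frac1\omega+\omega|R-R^\flat|+\omega^2|R-R^\flat|^2\Big]\le Cqb,\qquad\mathbb E[\omega^2|E|^2]\le\eta^4q.\tag{11}$$

*Step 4: passage to one variable.* Truncate the multipliers $r_i$ at a high level, which changes $H$ arbitrarily little in $L^{3/4}$. Then $Z_J$, $H$ and $\varphi$ are sums of bounded terms, each holomorphic in the last variable on which it depends and vanishing when that variable is zero. In each of their Fourier multi-indices, the last non-zero entry is therefore positive.

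Replace $Z_J,H,\varphi,R^\flat$ by Fejér means of high order. This preserves the sup-norm bounds and the property just stated. The Fourier coefficients of $Z_J$ are real, by conjugation symmetry. Finally, substitute $z^{\kappa^i}$ for the $i$-th variable, with $\kappa$ a large integer. Now $Z_J,H,\varphi$ are ordinary polynomials vanishing at $0$, and $\deg Z_J<N:=\kappa^{2J+1}$.

At each stage, recompute $F$, $R=H_1/F_1$, $E=F\wedge H$ and $\omega$. The function $\log(1/\omega)$ is $3/4$-Hölder in $H$. The other integrands in (10) and (11) are bounded continuous functions of $(F,H,\varphi,R^\flat)$. The substituted variables equidistribute as $\kappa\to\infty$, by Weyl's criterion. So (10) and (11) persist up to a factor $2$, with $\mathbb E$ replaced by $\int_{\mathbb T}$. Choosing the truncation level, the Fejér order and $\kappa$ successively large, one choice works for at least half of the area found in Step 2.

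The pair $F/4$ is the reversal of a system with $(-a_N,b_N)=c/4$, whose other coefficients do not depend on $c$. It satisfies $|P-1|\le3/8$ on the disc and $\|\Theta\|_{L^\infty}\le2$.

*Step 5: the competing model.* Let $O$ be the outer function with $|O|=\omega$ on $\mathbb T$ and $O(0)>0$. Then

$$\|1-O\|_{L^2}^2\le2-2O(0)\le2\int_{\mathbb T}\log\frac1\omega\le Cqb.$$

Fix $\Gamma$ large and take $\eta$ small. Then $q\ge\eta/C$, and (10), (11) give

$$\operatorname{Re}\int_{\mathbb T}\varphi OR\ge\frac q{16}-Cq\sqrt b\ge\frac q{32},\qquad\|OR\|_{L^2}\le C\sqrt q,\qquad\|OE\|_{L^2}\le C\eta^2\sqrt q.$$

Let $T=\Pi_-(OR)$. Testing against $\varphi$ shows that $\|T\|_{L^1}\ge q/32$. The pair

$$G=OH-(OR-T)F=TF+(0,OE/F_1)$$

has entries in $\mathcal H^2$ and satisfies $F\wedge G=OE$. The product $TF$ has only frequencies below $N$. Deleting from $G$ the terms of degree at least $N$ thus affects only $G_2$, by at most $\|OE\|_{L^2}$. The resulting polynomial pair satisfies

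$$\|G\|_{L^2}\le C\sqrt q,\qquad\|F\wedge G\|_{L^2}\le C\eta^2\sqrt q,\qquad\|G\|_{L^1}\ge q/32.$$

Since $F$ has real coefficients, we may keep only the real or only the imaginary parts of the coefficients of $G$, losing a factor $2$ in the last bound. The model $\tilde\Theta=\Theta+z^NG(1/z)/(C\sqrt q)$ has the required properties. ∎

## 4. ALGORITHM AND CONSISTENCY RESULTS

### 4.1 Minimal-order algorithm

Assume that $\Delta$ and a bound $L\ge1+\|\theta\|_1$ are known. For $0\le i\le n_a$ and $0\le j\le n_b$, let $\mathcal F(i,j)$ be the polytope of all $\tilde\theta\in\mathbb R^n$ such that

$$\deg\tilde P\le i,\qquad\deg\tilde B\le j,\qquad1+\|\tilde\theta\|_1\le L,\qquad\|\bar y-\bar A\tilde\theta\|_\infty\le L\Delta.$$

Controlling matrix errors through the ℓ₁ norm follows Cerone (1993) and Rosenbaum and Tsybakov (2010). The true $\theta$ always lies in $\mathcal F(N_a,N_b)$.

**Algorithm 1** Minimal-order identification

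1. Set $(i,j)=(0,n_b)$.
2. While $i\le n_a$ and $j\ge0$: if $\mathcal F(i,j)\ne\emptyset$, record $(i,j)$ and decrease $j$ by one; otherwise increase $i$ by one.
3. Select a recorded pair $(\hat\imath,\hat\jmath)$ with minimal sum.
4. Return a minimizer $\hat\theta$ of the ℓ₁ norm over $\mathcal F(\hat\imath,\hat\jmath)$.

The polytopes increase with $i$ and $j$, so the selected pair minimizes $i+j$ among all non-empty ones. The algorithm solves at most $n+2$ linear programs.

### 4.2 Variable selection consistency

From now on, the inputs $u_t$, $t\in\mathbb Z$, are independent, with zero mean, unit variance and uniformly bounded sub-Gaussian norm. The output is the steady-state response. Constants may depend on the sub-Gaussian bound.

For $\delta=\tilde\theta-\theta$, write $E_\delta=\Theta\wedge\tilde\Theta$, which is linear in $\delta$. Fix a failure probability $\nu\in(0,1)$ and let $\ell=\log(2n/\nu)$.

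**Proposition 3.** Let the system be stable, with $\|\Theta\|_{L^\infty}\le L$ and $\|1/P\|_{L^2}\le K$. With probability at least $1-\nu$, all $\delta\in\mathbb R^n$ satisfy

$$\|E_\delta\|_{L^2}\le L\|A\delta\|_\infty+\gamma\|\delta\|_1,\qquad\gamma=C\big(L^{10}K^4\ell/m\big)^{1/6}.\tag{12}$$

**Proof.** Normalize $\|\delta\|_1=1$. Then $|E_\delta|\le L$ on $\mathbb T$, so we may assume $\gamma\le L$.

Let $T(w)$ be the $m\times m$ Toeplitz matrix with symbol $w$, and put $g=LK\ge1$. Every output column of $A$ has covariance $T(|B/P|^2)$, whose trace is at most $mg^2$. Let $Q$ be the projection onto its eigenvectors with eigenvalue at most $\lambda=2g^2L^2/\gamma^2$. Then $\operatorname{rank}(I-Q)\le m\gamma^2/(2L^2)$. Discarding these directions removes the need for a mixing assumption.

The vector $A\delta$ is a window of the input filtered by $E_\delta/P$. Since $|P|\le L$ and $\|T(|E_\delta|^2)\|\le L^2$,

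$$\mathbb E\|QA\delta\|_2^2\ge L^{-2}\operatorname{tr}\big(Q\,T(|E_\delta|^2)\big)\ge\frac m{L^2}\Big(\|E_\delta\|_{L^2}^2-\frac{\gamma^2}2\Big).$$

Each column of $QA$ has the form $M_iu$, with $\|M_i\|^2\le\lambda$ and $\|M_i\|_F^2\le mg^2$. Each entry of $A^TQA$ is thus a quadratic form $u^TDu$, with $\|D\|\le\lambda$ and $\|D\|_F^2\le\lambda mg^2$.

The Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that such a form deviates from its mean by more than $t$ with probability at most

$$2\exp\big(-C^{-1}\min\{t^2/\|D\|_F^2,\ t/\|D\|\}\big).$$

It extends to the infinite sequence $u$ by truncation. For $t=m\gamma^2/(2L^2)$, the minimum is at least $m\gamma^6/(8L^6g^4)$. By a union bound, all $n^2$ entries are within $t$ of their means with probability at least $1-\nu$. On this event, for every normalized $\delta$,

$$m\|A\delta\|_\infty^2\ge\|QA\delta\|_2^2\ge\frac m{L^2}\big(\|E_\delta\|_{L^2}^2-\gamma^2\big).\qquad∎$$

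**Theorem 3.** Let the system be stable and driven as above, with $1+\|\theta\|_1\le L$. Let $(a_{N_a},b_{N_b})$ lie outside the set $\mathcal E$ of Theorem 1 for $\alpha=1/5$, and let $X=L/\rho$. With probability at least $1-\nu$, the following statements hold simultaneously for all errors bounded by $\Delta$.

(a) Every $\tilde\theta\in\mathcal F(\hat\imath,\hat\jmath)$ satisfies

$$\|\tilde\theta-\theta\|_\infty\le CX^{13}\big(\Delta^{1/5}+(\ell/m)^{1/30}\big).$$

(b) Suppose that $\theta$ has at most $k$ non-zero entries. Let $\Lambda=C_1k^5X^{70}$, with $C_1$ a sufficiently large constant. If

$$\Delta\le1/\Lambda,\qquad m\ge\Lambda^6\log(2n/\nu),$$

then $(\hat\imath,\hat\jmath)=(N_a,N_b)$ and $\|\hat\theta-\theta\|_1\le\Lambda\Delta$. In particular, recovery is exact if $\Delta=0$, and $\hat\theta$ is VSC if in addition $\Delta<\theta_{\min}/(2\Lambda)$.

**Proof.** By (2), Proposition 3 applies with $K=24X$. We work on the event (12), where $\gamma\le CX^{7/3}(\ell/m)^{1/6}$.

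Any model of total order at most $N_a+N_b$ with $\|\tilde\Theta\|_{L^\infty}\le2L$ has $M\le48X^2$. For such a model, (3) gives

$$\|\delta\|_\infty\le C_2X^{12}\|E_\delta\|_{L^2}^{1/5}.\tag{13}$$

(a) Since $\theta\in\mathcal F(N_a,N_b)$, we have $\hat\imath+\hat\jmath\le N_a+N_b$, so (13) applies. Moreover $\|\delta\|_1\le2L$, and

$$\|A\delta\|_\infty=\|y-A\tilde\theta\|_\infty\le L\Delta+\Delta(1+\|\tilde\theta\|_1)\le2L\Delta.$$

By (12), $\|E_\delta\|_{L^2}\le2L^2\Delta+2L\gamma$. Inserting this in (13) proves (a).

(b) For large $C_1$, the bound in (a) is below $1/(24X)$. By (2), the entries of $\hat\theta$ corresponding to $a_{N_a}$ and $b_{N_b}$ are then non-zero. So $\hat\imath\ge N_a$ and $\hat\jmath\ge N_b$, and minimality forces equality.

Let $\delta=\hat\theta-\theta\ne0$, and let $S$ be the support of $\theta$. As $\theta$ is feasible, $\|\hat\theta\|_1\le\|\theta\|_1$. Hence

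$$\|\delta\|_1\le2\|\delta_S\|_1\le2k\|\delta\|_\infty.$$

Applying (13) to the model $\theta+\delta/\|\delta\|_1$ gives

$$\|E_\delta\|_{L^2}\ge2\gamma_0\|\delta\|_1,\qquad2\gamma_0:=(2C_2kX^{12})^{-5}.$$

For large $C_1$, we have $\gamma\le\gamma_0$ and $2L^2/\gamma_0\le\Lambda$. Then (12) yields $\gamma_0\|\delta\|_1\le2L^2\Delta$, which proves (b). ∎

**Corollary 1.** On the event of Theorem 3, suppose that the bound in (a) is below $\theta_{\min}/2$. Then every minimizer of $\sum_i\log(|\tilde\theta_i|+\epsilon)$ over $\mathcal F(\hat\imath,\hat\jmath)$ is VSC, and so is every reweighting iterate computed on this polytope.

**Proof.** All these points belong to $\mathcal F(\hat\imath,\hat\jmath)$. ∎

***Remark 2.*** Fosson et al. (2021) consider non-zero magnitudes in a known interval $[c,d]$. One can then take $L=1+kd$. For generic stable systems, Theorem 3 gives variable selection from $\mathrm{poly}(k,d,1/\rho)\log(2n/\nu)$ equations, at a noise level $1/\mathrm{poly}(k,d,1/c,1/\rho)$. This includes the generic members of the families in Proposition 1 and Remark 1.

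## 5. CONCLUSION

For stable systems of bounded norm, two generic coefficients make identifiability quantitative and independent of the order. The critical exponent, in the L¹ norm over frequency, is 1/4. Under white sub-Gaussian input and a known ℓ₁ bound, the unfalsified model of minimal order then solves EIV variable selection in polynomial time, with a number of equations logarithmic in $n$.

The systems in Theorem 2 are not sparse, and that theorem does not show that the exponents in Theorem 3 are optimal. The best dependence on $k$ and the extension to multivariable systems remain open.
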